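\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tl}{\theta_{\mathrm{loc}}}
\newcommand{\tg}{\theta_{\mathrm{glob}}}
\newcommand{\tu}{\theta_{\mathrm{unt}}}

\begin{document}

\title{Uniqueness and sharp minimal size of shunts\\ in optimal transport networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vascular network that is held at different pressures at different points can form shunts: paths that join two of these points. Chang and Roper proposed that such networks be optimized by minimizing a complementary dissipation with a fixed amount of material. They showed that minimizers have no loops and no shunts between equal pressures. Here we ask how many shunts can remain, and how small they can be. We prove that every local minimizer has at most one shunt. For Poiseuille flow this shunt holds more than $1/4$ of all the material, and in a global minimizer it holds more than the fraction $1-(5/6)^{5/3}=0.2620\ldots$. These bounds do not depend on the graph, the vessel lengths, the boundary data or the amount of material, and both are sharp. We also find the sharp constants for all power laws of flow and of material cost in the regime where optimal networks have no loops. As material is added the first shunt appears by a jump, and shunted networks are exactly the local minimizers that are lost when the material constraint is replaced by a penalty.
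\end{abstract}

\section{Introduction}\label{sec:intro}

A vascular bed has to supply the tissue around it, but it also lies between an artery and a vein whose pressures are set elsewhere in the body. A wide channel from one to the other, called a shunt, takes flow away from the tissue. Model networks that adapt to shear stress alone tend to collapse onto a single such channel \cite{hacking}, and failure to suppress shunts is thought to contribute to the poor perfusion of tumors \cite{pries}. It is therefore natural to ask what the optimization principles that are used to explain vascular form predict about shunts.

These principles go back to Murray \cite{murray}, who weighed viscous dissipation against vessel volume. When all inflows and outflows are prescribed, optimal networks have no loops \cite{banavar,bohn,durand}. The strongest version of this statement that we know is due to Alkhaled, Haskovec and Nik \cite{ahn}, who treat local minimizers and power-law fluids. Less is known when pressures are prescribed. The shape of a minimally dissipative tree is sensitive to the conditions at its outlets \cite{dmp}, and with mixed boundary conditions the dissipation is no longer convex in the conductances \cite[Supplementary Note 1]{param}. Chang and Roper \cite{cr} argued that one should then minimize the \emph{complementary dissipation}, which is the dissipation less twice the power supplied at the pressure vertices. They proved that its global minimizers under a material constraint obey Murray's law, have no loops, and never join two vertices at the same prescribed pressure \cite[Theorems 5--7]{cr}. They noted that vertices at different pressures may be joined, and their results put no limit on the number or the size of such connections.

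A network with two edges suggests that there are limits. Let one edge run from a reservoir at pressure $0$ to a sink of unit strength, and let a second edge join that reservoir to another one at pressure $1$. Both edges have unit length, so by the Hagen--Poiseuille law the material constraint is $\kappa_1^{1/2}+\kappa_2^{1/2}=K$, where $\kappa_i$ are the conductances. If the second edge receives a fraction $\theta$ of the material, the complementary dissipation is
\begin{equation}
f=\frac1{\kappa_1}-\kappa_2=\frac{1}{(1-\theta)^2K^2}-\theta^2K^2 .
\end{equation}
The network without a shunt, $\theta=0$, is always a local minimizer. Interior critical points solve $\theta(1-\theta)^3=K^{-4}$, and they are local minima only when $\theta>1/4$. Such a minimum is at least as good as $\theta=0$ when
\begin{equation}
1-2\theta\le(1-\theta)^3,\qquad\text{that is,}\qquad \theta\ge\frac{3-\sqrt5}{2}=0.3819\ldots .
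\end{equation}
So in this example a shunt is either absent or large. In a general network, however, many reservoirs compete for material, and side branches can feed or drain a shunt at every vertex along it.

In this paper we show that every local minimizer, on any graph, has at most one shunt, and that the threshold $1/4$ found above is universal. The threshold $0.3819\ldots$ is universal only for shunts without side flows. Side flows lower it, and our main result is that they can lower it exactly to
\begin{equation}
1-\left(\tfrac56\right)^{5/3}=0.2620\ldots .
\end{equation}
This value is approached by a vessel that is drained by a large number of small sinks.

Our first step, eliminating the conductances to obtain a concave cost of the flows, is standard \cite{bohn,durand,cr}; see \cite[Lemma 12]{ahn} for local minimizers. Perturbation by a current along a path is taken from \cite{cr}. The closest result on the number of shunts is that of Xia and Xu \cite[Proposition 4.7]{xiaxu} for branched transport with a boundary payoff. They show by a second variation that two terminals whose fluxes are both free to vary cannot be connected. Their functional corresponds to a material penalty, and it is the material constraint that makes room for one exception. Loops caused by fluctuating loads are known to form discontinuously \cite{kaiser}, and a universal minimal fraction of a similar kind occurs for equilibrium droplets at fixed particle number \cite{bck}. We are not aware of an earlier bound on the size of a shunt. Most of our work goes into the global constant, which we obtain by solving explicitly an obstacle problem for the kernel $|s-t|^\alpha$.

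\section{Notation}\label{sec:notation}

We work on a finite connected graph. A nonempty set $\Pn$ of \emph{pressure vertices} carries prescribed pressures $\bar p_k$. Every other vertex carries a prescribed inflow $q_k$, and $\F$ is the set of these vertices with $q_k\ne0$. We assume throughout that something drives the flow: either $\F\neq\emptyset$, or the $\bar p_k$ are not all equal.

A \emph{flow} assigns numbers $Q_{kl}=-Q_{lk}$ to the edges. We fix an orientation of each edge $e$ and also write $Q_e$. The flow is \emph{admissible} if $\sum_lQ_{kl}=q_k$ for all $k\notin\Pn$. It is a \emph{current} if $\sum_lQ_{kl}=0$ for all $k\notin\Pn$. The power supplied at the pressure vertices is the linear function
\[
W(Q)=\sum_{k\in\Pn}\bar p_k\sum_lQ_{kl}.
\]

A \emph{network} is a choice of conductances $\kappa_e\ge0$. We use the flow law $\kappa_{kl}(p_k-p_l)=|Q_{kl}|^{n-1}Q_{kl}$ and the material constraint
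\begin{equation}\label{eq:material}
\sum_e d_e\kappa_e^\gamma=K ,
\end{equation}
where $d_e,K,n,\gamma>0$ and $n\gamma<1$. The last condition defines the regime without loops. The \emph{Poiseuille case}, which is the setting of \cite{cr}, is $n=1$, $\gamma=1/2$. Fully turbulent pipe flow with a volume constraint has $n=2$, $\gamma=2/5$. We set
\begin{equation}
\beta=\frac{\gamma}{1+\gamma},\qquad \alpha=(n+1)\beta,\qquad \sigma=\frac{1+\alpha}{2},\qquad w_e=d_e^{1-\beta},
\end{equation}
so that $0<\beta<\alpha<\sigma<1$. In the Poiseuille case $(\beta,\alpha,\sigma)=(\frac13,\frac23,\frac56)$ and $w_e$ is the length of $e$.

The dissipation and the complementary dissipation are
\begin{equation}
D(Q,\kappa)=\sum_e\frac{|Q_e|^{n+1}}{\kappa_e},\qquad f(Q,\kappa)=D(Q,\kappa)-(n+1)W(Q).
\end{equation}
An edge with $\kappa_e=0$ contributes $0$ if $Q_e=0$, and $+\infty$ otherwise. A network is \emph{physical} if some admissible flow has finite dissipation. In that case $f(\cdot,\kappa)$ is strictly convex and coercive on the affine space of such flows, so it has a unique minimizer. The Lagrange conditions are the flow law, with the unknown pressures as multipliers. Thus the minimizer is the \emph{Kirchhoff flow} of the network (compare \cite[Section 5]{cr}). We write $f(\kappa)$ for the minimum value.

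\section{Results}\label{sec:results}

\begin{definition}
A \emph{local minimizer} is a physical network that locally minimizes $f(\kappa)$ among physical networks satisfying \eqref{eq:material}. A \emph{global minimizer} is defined in the same way.
\end{definition}

\begin{definition}
A \emph{shunt} is an unoriented simple path $S$ of edges with positive conductance that joins two distinct pressure vertices. Its \emph{share} is
\[
\theta=\frac1K\sum_{e\in S}d_e\kappa_e^\gamma .
\]
It is \emph{untapped} if the Kirchhoff flow, measured along the path, is the same on all of its edges.
\end{definition}

We begin by restating the problem in terms of flows alone. For any flow $Q$ let
\begin{equation}\label{eq:J}
M(Q)=\sum_ew_e|Q_e|^\alpha,\qquad J_K(Q)=K^{-1/\gamma}M(Q)^{1/\beta}-(n+1)W(Q).
\end{equation}

\begin{proposition}\label{prop:reduction}
Taking the Kirchhoff flow is a bijection from the local (global) minimizers to the local (global) minima of $J_K$ on the admissible flows. For corresponding $\kappa$ and $Q$ we have $Q\neq0$, the dissipation is $D=K^{-1/\gamma}M(Q)^{1/\beta}$, and Murray's law holds in the form
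\begin{equation}\label{eq:murray}
\frac{d_e\kappa_e^\gamma}{K}=\frac{w_e|Q_e|^\alpha}{M(Q)}=\frac{|Q_e|^{n+1}/\kappa_e}{D}\qquad\text{for all }e.
\end{equation}
\end{proposition}

Global minimizers exist because $J_K$ is continuous and coercive. By \eqref{eq:murray}, the share of a shunt is also the fraction of the dissipation that takes place in it. Our first theorem limits the number of shunts.

\begin{theorem}\label{thm:one}
A local minimizer has no loops and at most one shunt. The two ends of a shunt have different pressures.
\end{theorem}

Thus at most one pair of pressure vertices is connected, however many of them there are. To describe the size of the shunt, let
\[
\tl=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}=\frac{1-n\gamma}{n+1},
\]
and let $\tu$ be the unique root in $(0,1)$ of $(1-\theta)^{1/\beta}=1-(n+1)\theta$.

\begin{theorem}\label{thm:local}
A shunt in a local minimizer has share $\theta>\tl$, and every share in $(\tl,1)$ occurs. An untapped shunt in a global minimizer has share $\theta\ge\tu$, and every share in $[\tu,1)$ occurs.
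\end{theorem}

Our main result gives the threshold for arbitrary shunts in global minimizers. It is expressed through Gauss's hypergeometric function:
\begin{equation}\label{eq:Phi}
\Phi(b)={}_2F_1(-1-\sigma,-\beta;-\alpha;b),\qquad \tg=1-\min_{0<b<1}\Phi(b).
\end{equation}

\begin{theorem}\label{thm:global}
The minimum in \eqref{eq:Phi} is attained, and a shunt in a global minimizer has share $\theta>\tg$. Conversely, for each $\varepsilon>0$ there is a problem whose unique global minimizer has a shunt of share less than $\tg+\varepsilon$. Its graph is a path with two pressure vertices, and all its other vertices are sinks.
\end{theorem}

For a linear flow law the constant is elementary.

\begin{corollary}\label{cor:linear}
If $n=1$ then $\tg=1-\left(\frac{1+\alpha}{2}\right)^{1+\alpha}$. In the Poiseuille case
\[
\tl=\frac14,\qquad \tg=1-\Big(\frac56\Big)^{5/3},\qquad \tu=\frac{3-\sqrt5}{2}.
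\]
\end{corollary}

\begin{proof}
Here $\beta=\alpha/2=\sigma-\frac12$. Put $r=\sqrt{1-b}$. Comparing power series, and then using the identity ${}_2F_1(s,s+\frac12;1+2s;b)=\big(\frac{1+r}{2}\big)^{-2s}$ \cite[15.1.13]{as} with $s=-\sigma$, we obtain
\[
\Phi-\frac{b\,\Phi'}{1+\sigma}={}_2F_1(-\sigma,-\beta;-\alpha;b)=\Big(\frac{1+r}{2}\Big)^{1+\alpha}=:\Psi .
\]
Since $1+\sigma$ is not an integer, this differential equation has only one solution that is analytic at $b=0$. Substitution shows that the solution and its derivative in $b$ are
\[
\Phi=\frac{1-(1+\alpha)r+r^2}{1-\alpha}\,\Psi,\qquad
\Phi'=-\frac{(1+\sigma)(r-\alpha)}{(1-\alpha)(1+r)}\,\Psi .
\]
The minimum is at $r=\alpha$, where $\Phi=\Psi$. The values of $\tl$ and $\tu$ follow from their definitions.
\end{proof}

Next we show that shunts do form whenever the pressures differ and there is enough material. For a path in the graph joining two pressure vertices, let $\Delta\ge0$ be the difference of its end pressures and let $L$ be the sum of the $w_e$ along it. Call the path \emph{steepest} if it maximizes $\Delta/L^{1/\alpha}$ among all such paths.

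\begin{theorem}\label{thm:transition}
Suppose that the prescribed pressures are not all equal.
\begin{enumerate}
\item[(i)] For all large $K$ every global minimizer has a shunt. This shunt is a steepest path, and its share tends to $1$ as $K\to\infty$. If $\F=\emptyset$, then for every $K$ each global minimizer consists of one steepest path.
\item[(ii)] If $\F\ne\emptyset$, there is $K_c\in(0,\infty)$ such that no global minimizer has a shunt for $K<K_c$, while at $K=K_c$ a global minimizer without a shunt coexists with one that has a shunt and strictly larger dissipation.
\end{enumerate}
\end{theorem}

For the ordinary dissipation, Chang and Roper showed that a material constraint and a material penalty give the same global minimizers when $\F\neq\emptyset$ \cite[Corollary 12]{cr}. For the complementary dissipation the penalized problem can be unbounded below \cite[Section 3]{cr}, but we can still compare local minimizers.

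\begin{proposition}\label{prop:penalty}
A local minimizer is an unconstrained local minimum of $f(\kappa)+a\sum_ed_e\kappa_e^\gamma$ for some $a>0$ if and only if it has no shunt.
\end{proposition}

\section{Proof of Proposition \ref{prop:reduction}}\label{sec:reduction}

\begin{proof}
We first check that the Kirchhoff flow depends continuously on the network. Let $\kappa^j\to\kappa$ be physical networks with Kirchhoff flows $Q^j$ and $Q$. Then $f(Q^j,\kappa^j)\le f(Q,\kappa^j)\to f(\kappa)$, so the $Q^j$ are bounded. By lower semicontinuity each of their limit points minimizes $f(\cdot,\kappa)$, and so equals $Q$.

Next we exclude the zero flow. It is admissible only if $\F=\emptyset$, and then the pressures are not all equal. A small flow along a path from a higher to a lower pressure makes $J_K$ negative. It also makes $f(\cdot,\kappa')$ negative, for any given $\kappa'$ with all conductances positive. Such networks are dense in the set \eqref{eq:material}. Hence $Q=0$ is not a local minimum of $J_K$, and a network with no flow, for which $f=0$, is not a local minimizer.

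Let $Q\ne0$, and let $\kappa$ satisfy \eqref{eq:material} with $D(Q,\kappa)<\infty$. Since $\gamma(1-\beta)=\beta$, H\"older's inequality gives
\[
M(Q)=\sum_e\Big(\frac{|Q_e|^{n+1}}{\kappa_e}\Big)^{\beta}(d_e\kappa_e^\gamma)^{1-\beta}\le D(Q,\kappa)^\beta K^{1-\beta}.
\]
Thus $f(Q,\kappa)\ge J_K(Q)$, with equality exactly when \eqref{eq:murray} holds. The first equation in \eqref{eq:murray} defines a network $\kappa(Q)$ that depends continuously on $Q\neq0$.

Suppose that $\kappa$ is a local minimizer with Kirchhoff flow $Q$. For nearby $\kappa'$ satisfying \eqref{eq:material} we have $f(Q,\kappa')\ge f(\kappa')\ge f(Q,\kappa)$. In the variables $d_e\kappa_e^\gamma$ the constraint set is a simplex and $f(Q,\cdot)$ is convex. So $\kappa$ minimizes $f(Q,\cdot)$ over the whole constraint set, and $\kappa=\kappa(Q)$. For admissible $Q'$ near $Q$ it follows that
\[
J_K(Q')=f(Q',\kappa(Q'))\ge f(\kappa(Q'))\ge f(\kappa)=J_K(Q).
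\]

Conversely, let $Q$ be a local minimum of $J_K$. The convex function $f(\cdot,\kappa(Q))$ lies above $J_K$ and touches it at $Q$, so $Q$ is the Kirchhoff flow of $\kappa(Q)$. If $\kappa'$ satisfies \eqref{eq:material} and is near $\kappa(Q)$, its Kirchhoff flow $Q'$ is near $Q$, and
\[
f(\kappa')\ge J_K(Q')\ge J_K(Q)=f(\kappa(Q)).
\]
The last two displays, with no restriction to nearby points, prove the global statement.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

\begin{proof}
Let $Q$ be the Kirchhoff flow. By \eqref{eq:murray} its support is the set of edges with positive conductance. Let $\mathcal C$ be the vector space of currents that vanish off this support. For $0\ne\zeta\in\mathcal C$, the function $m(t)=M(Q+t\zeta)$ is smooth near $t=0$, and
\begin{equation}\label{eq:concave}
m''(0)=-\alpha(1-\alpha)\sum_{Q_e\ne0}w_e|Q_e|^{\alpha-2}\zeta_e^2<0 .
\end{equation}
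If $W(\zeta)=0$ then $J_K(Q+t\zeta)$ is a strictly increasing function of $m(t)$. By Proposition \ref{prop:reduction}, $m$ would have a local minimum at $0$, contrary to \eqref{eq:concave}. So the linear function $W$ is injective on $\mathcal C$, and $\dim\mathcal C\le1$.

The unit current around a loop has $W=0$, so there are no loops. The unit current along a shunt from $k$ to $l$ has $W=\bar p_k-\bar p_l$, so $\bar p_k\ne\bar p_l$. Two different shunts would give two linearly independent elements of $\mathcal C$.
\end{proof}

We note for later use that $\mathcal C=\{0\}$ when there is no shunt. Indeed, the support of a nonzero element of $\mathcal C$ is a forest whose leaves are all pressure vertices, so it contains a shunt.

\section{Proof of Theorem \ref{thm:local}}\label{sec:local}

We first reduce the size of the shunt to a question in one variable. For a finite positive measure $\mu$ on $\R\setminus\{0\}$ with total mass $\theta$, put
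\begin{equation}
U_\mu(t)=1-\theta+\int|1-t\xi|^\alpha\,d\mu(\xi).
\end{equation}

Consider a local minimizer with flow $Q$, dissipation $D$ and shunt $S$. Let $\chi$ be the unit current along $S$ from its higher to its lower pressure, so that $W(\chi)=\Delta>0$. Let $y_e=Q_e\chi_e\neq0$ be the flow along $e\in S$, which may have either sign. Define
\begin{equation}\label{eq:xi}
\tau=\frac{D}{(n+1)\Delta},\qquad \xi_e=\frac{\tau}{y_e},\qquad \mu_e=\frac{w_e|y_e|^\alpha}{M(Q)},\qquad \mu=\sum_{e\in S}\mu_e\delta_{\xi_e}.
\end{equation}
By \eqref{eq:murray} the mass of $\mu$ is the share of $S$, and by \eqref{eq:J}
\begin{equation}\label{eq:line}
J_K(Q-t\tau\chi)-J_K(Q)=D\,\big[U_\mu(t)^{1/\beta}-1+t\big].
\end{equation}
Therefore
\begin{equation}\label{eq:obstacle}
U_\mu(t)\ge(1-t)^\beta
\end{equation}
for $t$ near $0$, and for all $t\le1$ if the minimizer is global. There is equality at $t=0$. The next lemma is a converse.

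\begin{lemma}\label{lem:realize}
Let $\mu$ be a finitely supported positive measure on $(0,\infty)$ with mass $\theta\in(0,1)$. If \eqref{eq:obstacle} holds near $0$, then some local minimizer has a shunt of share $\theta$, and this shunt is untapped if $\mu$ has one atom. The minimizer is global if \eqref{eq:obstacle} holds for all $t\le1$. It is the unique global minimizer if, in addition, the inequality is strict for $t\neq0$.
\end{lemma}

\begin{proof}
Write $\mu=\sum_{i=1}^N\mu_i\delta_{\xi_i}$ with $\xi_1<\dots<\xi_N$. Take a path with vertices $v_{-1},v_0,\dots,v_N$, and let $K=1$. Prescribe the pressures $1/(n+1)$ at $v_0$ and $0$ at $v_N$. Put a sink of strength $1$ at $v_{-1}$, and a sink of strength $1/\xi_i-1/\xi_{i+1}$ at $v_i$ for $0<i<N$. Choose the $d_e$ so that $w=1-\theta$ on $v_{-1}v_0$ and $w=\mu_i\xi_i^\alpha$ on $v_{i-1}v_i$. The admissible flows carry $1$ from $v_0$ to $v_{-1}$ and $1/\xi_i-t$ from $v_{i-1}$ to $v_i$, where $t\in\R$. On them $J_1=U_\mu(t)^{1/\beta}-1+t$ up to an additive constant. This expression vanishes at $t=0$ and is positive for $t>1$. The claims now follow from Proposition \ref{prop:reduction}, applied to the flow with $t=0$.
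\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Expanding \eqref{eq:obstacle} to second order at $t=0$ gives
\begin{equation}\label{eq:moments}
\int\xi\,d\mu=\frac\beta\alpha,\qquad \int\xi^2\,d\mu\le\frac{\beta(1-\beta)}{\alpha(1-\alpha)} .
\end{equation}
By the Cauchy--Schwarz inequality $\theta\ge\tl$, and equality is possible only if $\mu$ has one atom.

It remains to study measures with one atom, which correspond to untapped shunts. By \eqref{eq:moments} the atom must be at $\xi=1/((n+1)\theta)$, and we may assume $\theta<1$. In the variable $v=1-t\xi$, the bracket in \eqref{eq:line} becomes
\[
g(v)=(1-\theta+\theta|v|^\alpha)^{1/\beta}-1+(n+1)\theta(1-v),\qquad g(1)=g'(1)=0 .
\]
For $v>0$, the second derivative $g''(v)$ has the sign of
\[
\frac{\theta v^\alpha}{1-\theta+\theta v^\alpha}-\tl .
\]
So there is $v_*>0$ such that $g$ is strictly concave on $[0,v_*]$ and strictly convex on $[v_*,\infty)$, and $v_*<1$ if and only if $\theta>\tl$. If $v_*\ge1$ then $g<0$ on $[0,1)$. Hence $v=1$ is a local minimum if and only if $\theta>\tl$.

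Suppose that $g(0)\ge0$. Then $v_*<1$, so $g\ge0$ on $[v_*,\infty)$ by convexity, and then on $[0,v_*]$ by concavity. Also $g(v)\ge g(0)$ for $v\le0$. Hence $v=1$ is a global minimum if and only if
\[
g(0)=(1-\theta)^{1/\beta}-1+(n+1)\theta\ge0 .
\]
This function of $\theta$ is strictly convex, vanishes at $0$ with negative slope, and is positive at $1$. It therefore has exactly one root $\tu$ in $(0,1)$, and the condition is $\theta\ge\tu$. Lemma \ref{lem:realize} supplies the examples.
\end{proof}

\section{Proof of Theorem \ref{thm:global}}\label{sec:global}

We have to find the least mass of a measure that satisfies \eqref{eq:obstacle} for all $t\le1$. We first write the obstacle $(1-t)^\beta$ as a signed superposition of the functions $(1-tu)^\alpha$. We then prove the lower bound by integrating \eqref{eq:obstacle} against a suitable weight, construct a continuous measure that attains the bound, and approximate this measure by finite networks.

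\subsection{A representation of the obstacle}

For $0<u<1$ let
\[
\rho(u)=-\frac{\Gamma(-\alpha)}{\Gamma(-\beta)\Gamma(\beta-\alpha)}\,u^{-\beta-1}(1-u)^{\beta-\alpha-1}.
\]
This is positive, because $\Gamma<0$ on $(-1,0)$. For $g\in C^1[0,1]$ define
\begin{equation}\label{eq:E}
\E[g]=\Big(1-\frac\beta\alpha\Big)g(0)+\frac\beta\alpha\,g(1)+\int_0^1\big[(1-u)g(0)+ug(1)-g(u)\big]\rho(u)\,du .
\end{equation}
The bracket is at most $2u(1-u)\max|g'|$ in absolute value, so $\E$ is a bounded linear functional on $C^1[0,1]$. It can be thought of as a beta distribution with negative parameters, and it is not positive.

\begin{lemma}\label{lem:E}
We have $\E[(1-tu)^\alpha]=(1-t)^\beta$ for all $t<1$. The function $\Phi$ attains its minimum at some $b\in(0,1)$, and for this $b$
\begin{equation}\label{eq:A}
\E[(1-bu)^{\sigma}]=\E[(1-bu)^{1+\sigma}]=\Phi(b).
\end{equation}
\end{lemma}

\begin{proof}
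Write $(s)_j=s(s+1)\cdots(s+j-1)$. We have $\E[1]=1$ and $\E[u]=\beta/\alpha$. For $j\ge1$ Euler's beta integral gives
\[
\E[u^j-u^{j+1}]=-\int_0^1u^j(1-u)\rho\,du=(\beta-\alpha)\frac{(-\beta)_j}{(-\alpha)_{j+1}} .
\]
By induction $\E[u^j]=(-\beta)_j/(-\alpha)_j$. Summing the binomial series, we get
\[
\E[(1-tu)^s]={}_2F_1(-s,-\beta;-\alpha;t)\qquad(|t|<1).
\]
For $s=\alpha$ the right side is $(1-t)^\beta$, and this identity extends to all $t<1$ by analyticity.

For $s=1+\sigma$ we get $\Phi(b)=\E[(1-bu)^{1+\sigma}]$, and so
\[
-\frac{\Phi'(b)}{1+\sigma}=\E[u(1-bu)^\sigma]
=\frac\beta\alpha(1-b)^\sigma-\int_0^1u\big[(1-bu)^\sigma-(1-b)^\sigma\big]\rho\,du .
\]
This is positive at $b=0$. The integrand is dominated by $u(1-u)^\sigma\rho$, which is integrable since $\sigma>\alpha$. So as $b\to1$ the expression tends to $-\int_0^1 u(1-u)^\sigma\rho\,du<0$. Thus $\Phi$ decreases near $0$ and increases near $1$, and it has an interior minimum. There $\E[u(1-bu)^\sigma]=0$, which gives \eqref{eq:A}.
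\end{proof}

From now on we fix this $b$, and write $A=\Phi(b)=1-\tg$ and $Z=1-bu$. We will use the substitution $x=t/(b-t)$, which maps $0\le t<b$ onto $0\le x<\infty$. For $t\ne b$ it satisfies $1+x\ne0$ and
\begin{equation}\label{eq:mobius}
(1+x)(1-t\xi)=1+(1-b\xi)x,\qquad (1+x)(1-tu)=1+Zx .
\end{equation}
In particular, by Lemma \ref{lem:E},
\begin{equation}\label{eq:obstaclex}
|1+x|^\alpha(1-t)^\beta=\E\big[|1+Zx|^\alpha\big]\qquad(t<1,\ t\ne b).
\end{equation}

\subsection{The lower bound}

For a function $h$ on $[0,\infty)$ let
\[
\Lambda[h]=\int_0^\infty\big(h(x)-h(0)-h'(0)x\big)\,x^{-2-\sigma}dx .
\]
The exponent is chosen so that $\Lambda$ vanishes on $|1+sx|^\alpha$ for negative $s$.

\begin{lemma}\label{lem:Lambda}
There is $C_\alpha>0$ such that $\Lambda[|1+sx|^\alpha]=-C_\alpha\,s_+^{1+\sigma}$ for all real $s$, where $s_+=\max(s,0)$.
\end{lemma}

\begin{proof}
The integral converges because $0<\sigma<1$. By scaling it is enough to treat $s=\pm1$. For $s=1$ it is negative, because $(1+x)^\alpha$ is strictly concave. For $s=-1$ we integrate by parts, and then replace $x$ by $1/x$ in the integral over $(1,\infty)$:
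\begin{align*}
\frac{1+\sigma}{\alpha}\Lambda[|1-x|^\alpha]
&=\int_0^1\frac{1-(1-x)^{\alpha-1}}{x^{1+\sigma}}dx+\frac1\sigma+\int_1^\infty\frac{(x-1)^{\alpha-1}}{x^{1+\sigma}}dx\\
&=\frac1\sigma+\int_0^1\frac{1-(1-x)^\alpha(1+x)}{x^{1+\sigma}}dx
=\frac1\sigma+\left[\frac{(1-x)^{2\sigma}-1}{\sigma x^{\sigma}}\right]_0^1=0 .\qedhere
\end{align*}
\end{proof}

Let $\mu$ be the measure \eqref{eq:xi} of a shunt in a global minimizer. For $x\ge0$ put $h(x)=(1+x)^\alpha\,[U_\mu(t)-(1-t)^\beta]$. By \eqref{eq:mobius} and \eqref{eq:obstaclex},
\[
h(x)=(1-\theta)(1+x)^\alpha+\sum_{e\in S}\mu_e|1+(1-b\xi_e)x|^\alpha-\E[(1+Zx)^\alpha].
\]
By \eqref{eq:obstacle} and \eqref{eq:moments} we have $h\ge0$ and $h(0)=h'(0)=0$, so $\Lambda[h]\ge0$. The function $u\mapsto(1+Zx)^\alpha-1-\alpha Zx$ has $C^1$ norm $O(\min(x^2,x))$, so $\Lambda$ and $\E$ may be interchanged. Lemma \ref{lem:Lambda} and \eqref{eq:A} now give
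\begin{equation}\label{eq:deficit}
\theta-\tg=\frac{\Lambda[h]}{C_\alpha}+\sum_{e\in S}\mu_e(1-b\xi_e)_+^{1+\sigma}\ \ge\ 0 .
\end{equation}
If equality held, we would have $\xi_e\ge1/b$ for all $e\in S$, and $U_\mu(t)=(1-t)^\beta$ on $[0,b)$. This is impossible, because $U_\mu'(t)\to-\infty$ as $t$ increases to $1/\max_e\xi_e\le b<1$. Hence $\theta>\tg$.

\subsection{An extremal measure}

Equation \eqref{eq:deficit} tells us to look for a measure on $(1/b,\infty)$ for which \eqref{eq:obstacle} is an equality on $[0,b)$. We need to show that this measure is positive, and that \eqref{eq:obstacle} also holds outside $[0,b)$. Both facts will follow from one property of the functional
\[
T[g]=\E[Z^\sigma g(Z)]-A\,g(1),\qquad g\in C^1[1-b,1].
\]
By \eqref{eq:A}, $T$ vanishes on affine functions. Let $\ell$ be the affine function that agrees with $g$ at $1-b$ and at $1$. Then \eqref{eq:E} gives
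\[
T[g]=T[g-\ell]=\int_0^1Z^\sigma\big(\ell(Z)-g(Z)\big)\rho(u)\,du .
\]
Consequently there is a constant $C$ such that
\begin{equation}\label{eq:T}
0\le T[g]\le C\max g''\qquad\text{for every convex }g\in C^2[1-b,1].
\end{equation}

Let $d\omega(c)=\pi^{-1}\sin(\pi\sigma)\,c^{-\sigma}dc$ on $(0,\infty)$. The following identity is proved in the Appendix.

\begin{lemma}\label{lem:sweep}
For $z>0$ and real $x$ with $1+zx\ne0$,
\begin{equation}\label{eq:sweep}
\int_0^\infty\frac{|1-cx|^\alpha}{z+c}\,d\omega(c)=z^{-\sigma}|1+zx|^\alpha+H_x(z).
\end{equation}
Here $H_x=0$ if $x\ge0$. If $x<0$, then $H_x$ is smooth and convex on each of the intervals $(0,1/|x|)$ and $(1/|x|,\infty)$.
\end{lemma}

Define a measure $\nu$ on $(0,\infty)$ by
\[
d\nu(c)=T\Big[z\mapsto\frac1{z+c}\Big]\,d\omega(c),
\]
and let $\mu_*$ be its image under $c\mapsto\xi=(1+c)/b$. By \eqref{eq:T} the density of $\nu$ is nonnegative and is $O(c^{-\sigma}(1+c)^{-3})$. So $\mu_*$ is a positive measure on $(1/b,\infty)$ with finite mass and finite second moment.

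Let $t<1$, $t\neq b$, and $x=t/(b-t)$. By \eqref{eq:mobius}, $1+zx$ does not vanish for $z\in[1-b,1]$, so $H_x$ is smooth and convex on this interval. We apply $T$ to \eqref{eq:sweep} in the variable $z$. It passes under the integral, because $z\mapsto1/(z+c)$ has $C^1$ norm $O(1/(1+c))$ and $\alpha<\sigma$. The result is
\[
\int_0^\infty|1-cx|^\alpha d\nu(c)=\E\big[|1+Zx|^\alpha\big]-A|1+x|^\alpha+T[H_x].
\]
The last term is nonnegative by \eqref{eq:T}, and it is zero for $x\ge0$. We divide by $|1+x|^\alpha$ and use \eqref{eq:mobius}, \eqref{eq:obstaclex} and continuity to obtain
\begin{equation}\label{eq:extremal}
A+\int|1-t\xi|^\alpha d\mu_*(\xi)\ge(1-t)^\beta\quad\text{for }t\le1,\qquad\text{with equality for }0\le t\le b .
\end{equation}
Taking $t=0$ shows that $\mu_*$ has mass $1-A=\tg$, so the left side is $U_{\mu_*}(t)$. Write
\begin{equation}\label{eq:R}
|1-s|^\alpha=1-\alpha s+s^2R(s).
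\end{equation}
The function $R$ is continuous and vanishes at infinity, so it is bounded and uniformly continuous. Comparing first order terms in \eqref{eq:extremal} gives $\int\xi\,d\mu_*=\beta/\alpha$. Since $\xi>1$ on the support of $\mu_*$, it follows that $\tg<1$.

\subsection{Approximation by finite networks}

Averaging $\xi$ over the cells of finer and finer finite partitions gives positive simple functions $\xi_j$ with $\int\xi_j\,d\mu_*=\beta/\alpha$ and $\xi_j\to\xi$ in $L^2(\mu_*)$. Let $\mu_j$ be the image of $\mu_*$ under $\xi_j$. It is finitely supported and has mass $\tg$. We claim that
\begin{equation}\label{eq:approx}
|U_{\mu_j}(t)-U_{\mu_*}(t)|\le\eta_j\min(t^2,|t|^\alpha)\quad\text{for all }t,\qquad\text{where }\eta_j\to0 .
\end{equation}
For $|t|\ge1$ this follows from $\big||1-t\xi_j|^\alpha-|1-t\xi|^\alpha\big|\le|t|^\alpha|\xi_j-\xi|^\alpha$. For $|t|\le1$, \eqref{eq:R} bounds the left side of \eqref{eq:approx} by
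\[
t^2\int\Big(\max|R|\cdot|\xi_j^2-\xi^2|+\xi^2\,\Omega(|\xi_j-\xi|)\Big)d\mu_* ,
\]
where $\Omega$ is a bounded modulus of continuity of $R$. The first term of the integral tends to zero because $\xi_j\to\xi$ in $L^2$, and the second by dominated convergence. This proves \eqref{eq:approx}.

To absorb the error we mix in the unit mass at $\beta/\alpha$, for which $U(t)=|1-\beta t/\alpha|^\alpha$. There is $c_0>0$ such that
\[
|1-\beta t/\alpha|^\alpha-(1-t)^\beta\ge c_0\min(t^2,|t|^\alpha)\qquad(t\le1).
\]
Indeed, the left side is positive for $t\ne0$ by Bernoulli's inequality, it equals $\frac12\beta(1-\beta/\alpha)t^2+O(t^3)$ near $0$, and it is asymptotic to $|t|^\alpha$ as $t\to-\infty$.

Given $\varepsilon\in(0,1)$, choose $j$ with $\eta_j<\varepsilon c_0$, and let $\mu=(1-\varepsilon)\mu_j+\varepsilon\delta_{\beta/\alpha}$. Since $U_\mu$ is affine in $\mu$, \eqref{eq:extremal} and \eqref{eq:approx} give $U_\mu(t)>(1-t)^\beta$ for all nonzero $t\le1$. The mass of $\mu$ is $(1-\varepsilon)\tg+\varepsilon$, which is less than both $1$ and $\tg+\varepsilon$. Lemma \ref{lem:realize} gives the required network, and this completes the proof of Theorem \ref{thm:global}. \qed

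\section{Proof of Theorem \ref{thm:transition}}\label{sec:transition}

\begin{proof}
Call an admissible flow \emph{rigid} if its support carries no nonzero current. A rigid flow is determined by its support, so there are finitely many of them. By Section \ref{sec:one}, the flow of a minimizer without a shunt is rigid. If there is a shunt, with unit current $\chi$, we can cancel the flow on one of its edges by subtracting a multiple of $\chi$. The flow is then $Q^0+y\chi$ with $Q^0$ rigid.

(i) Put $\lambda=K^{1/(n\gamma)}$. Then $J_K(\lambda X)=\lambda J_1(X)$ for every flow $X$. If $\chi$ is the unit current along a path between pressure vertices, directed toward the lower pressure, then
\[
\min_yJ_1(y\chi)=\min_y\big[L^{1/\beta}|y|^{n+1}-(n+1)\Delta y\big]=-n\big(\Delta/L^{1/\alpha}\big)^{1+1/n}.
\]
Let $J_*<0$ be the least of these numbers, which is attained exactly by the steepest paths. If $\F=\emptyset$ the only rigid flow is zero, and the claim follows.

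In general, adding $\lambda y\chi$ to a fixed admissible flow shows that $\limsup_{K\to\infty}\lambda^{-1}\min J_K\le J_*$. Take any sequence of global minimizers with $K\to\infty$, and let $Q$ denote their flows. Since $J_1$ is coercive, $Q/\lambda$ is bounded, and each limit point $X$ has $J_1(X)\le J_*<0$. In particular $X\neq0$, so only finitely many of the flows in the sequence are rigid. Along any subsequence on which the shunt is fixed and $Q/\lambda$ converges, the limit is $X=y\chi$ with $y\ne0$. That shunt is therefore a steepest path, and its share tends to $1$ by \eqref{eq:murray}. As there are finitely many paths, (i) follows.

(ii) Since $\F\ne\emptyset$, there is $M_0>0$ such that $M\ge M_0$ on admissible flows. Consider a minimizer with a shunt $S$. By \eqref{eq:moments}, $\mu_e\xi_e^2$ is bounded by a constant. Inserting \eqref{eq:xi} gives
\begin{equation}\label{eq:gap}
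|y_e|^{2-\alpha}\ge c_1K^{-2/\gamma}M(Q)^{2/\beta-1}\qquad(e\in S),
\end{equation}
where $c_1>0$ does not depend on $K$ or on the minimizer. We also have $|y_e|\le(M(Q)/w_e)^{1/\alpha}$. Together these give $K^{2/\gamma}\ge c_2M_0^{2/\beta-2/\alpha}$, with another such constant $c_2>0$. So the infimum $K_c$ of the values of $K$ at which some global minimizer has a shunt is positive. It is finite by (i).

For $K$ in a compact subset of $(0,\infty)$ the global minima of $J_K$ are bounded, and limits of global minima are global minima. Take global minimizers with a fixed shunt whose values of $K$ tend to $K_c$, and let $Q^+$ be a limit point of their flows. By \eqref{eq:gap}, $Q^+$ still has that shunt. On the other hand, one of the finitely many rigid flows, say $Q^-$, is a global minimum along a sequence $K\uparrow K_c$. Then $J_{K_c}(Q^+)=J_{K_c}(Q^-)=\min J_{K_c}$. For $K<K_c$ in this sequence $Q^+$ is not a global minimum, so
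\[
0<J_K(Q^+)-J_K(Q^-)=\big(K^{-1/\gamma}-K_c^{-1/\gamma}\big)\big(M(Q^+)^{1/\beta}-M(Q^-)^{1/\beta}\big).
\]
Thus $M(Q^+)>M(Q^-)$, and by Proposition \ref{prop:reduction} the shunted minimizer has the larger dissipation at $K_c$.
\end{proof}

\section{Proof of Proposition \ref{prop:penalty}}\label{sec:penalty}

\begin{proof}
Let $\kappa$ be a local minimizer with flow $Q$, and let $\Theta_a$ be the penalized function. Put
\[
G_a(Q')=\Big[\Big(\frac{M(Q)}{K}\Big)^{1/\gamma}+\frac{aK}{M(Q)}\Big]M(Q')-(n+1)W(Q').
\]
This is the value of $J_{K'}(Q')+aK'$ at $K'=KM(Q')/M(Q)$. In particular $G_a(Q)=\Theta_a(\kappa)$.

Suppose that there is a shunt, with unit current $\chi$. For $Q'=Q+t\chi$, define $\kappa'$ by Murray's law \eqref{eq:murray} with this amount $K'$ of material. Then $\Theta_a(\kappa')\le G_a(Q')$, and $\kappa'\to\kappa$ as $t\to0$. By \eqref{eq:concave}, $G_a(Q+t\chi)$ is strictly concave near $t=0$. So $\kappa$ is not a local minimum of $\Theta_a$ for any $a>0$. This is the second variation argument of \cite{xiaxu}.

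Suppose that there is no shunt, and take $a=\gamma^{-1}(M(Q)/K)^{1/\beta}$. For this $a$ the value $K'=KM(Q')/M(Q)$ minimizes $J_{K'}(Q')+aK'$ over $K'>0$. Hence $\Theta_a(\kappa')\ge G_a(Q')$ for every network $\kappa'$ near $\kappa$, where $Q'$ is its Kirchhoff flow. By Section \ref{sec:reduction} the current $\zeta=Q'-Q$ is small. Since $Q$ is rigid, a nonzero current cannot vanish on all the edges outside the support of $Q$. These edges therefore add at least $c_3|\zeta|^\alpha$ to $G_a$, for some $c_3>0$. All other terms change by $O(|\zeta|)$, and $\alpha<1$. So $G_a(Q')\ge G_a(Q)$, and $\kappa$ is a local minimum of $\Theta_a$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Minimizers of the complementary dissipation are of two kinds. In the first, all pressure vertices are disconnected from each other, conservation of mass determines the flows, and the constraint can be replaced locally by a penalty. In the second, exactly one pair of pressure vertices is connected. The connecting path is stable only because it competes with the rest of the network for a fixed amount of material, and it has to be large for this competition to matter. For Poiseuille flow this gives a test that needs no knowledge of the boundary values. A network with two shunts, or with one shunt holding a quarter of its volume or less, is not even a local minimizer. A capillary bed with many parallel routes between two fixed pressures therefore cannot be explained by this principle alone.

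The bounds also apply to finite networks in space whose branch points are optimized, since such a network is in particular a minimizer on its own graph. Our examples use a prescribed graph, however, and we do not know whether $\tg$ remains sharp when arbitrary new vessels may be drawn in the plane. Theorem \ref{thm:transition} describes the first appearance of a shunt and its final position. It leaves open how often the shunt can move or disappear in between.

\appendix
\section{Proof of Lemma \ref{lem:sweep}}

The lemma is a form of the classical formulas for the Poisson kernel and the Green function of the fractional Laplacian on a half-line; compare \cite{riesz,bgr}. We give a direct proof, which also yields the convexity that we need.

For $x=0$ the identity is Euler's integral $\int_0^\infty c^{-\sigma}(z+c)^{-1}dc=\pi z^{-\sigma}/\sin\pi\sigma$. For $x\ne0$ put $s=1/x$, and let $N(c)=(c-s)^\alpha c^{-\sigma}$ in the upper half plane, with principal branches. The function $N(c)/(z+c)$ is $O(|c|^{\sigma-2})$ at infinity and is integrable at $0$. Cauchy's theorem gives
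\[
\mathrm{p.v.}\int_{\R}\frac{N(c)}{z+c}\,dc=i\pi N(-z).
\]
On the real axis the argument $\varphi(c)$ of $N(c)$ is $0$ to the right of both $0$ and $s$, and it is $\pi(\alpha-\sigma)=\pi(\sigma-1)$ to the left of both. Between them it is $\pi\alpha$ if $s>0$, and $-\pi\sigma$ if $s<0$. Multiplying by $e^{-i\varphi(-z)}$ and taking imaginary parts, we get
\begin{equation}\label{eq:contour}
\int_\R\sin\big(\varphi(c)-\varphi(-z)\big)\frac{|N(c)|}{z+c}\,dc=\pi|z+s|^\alpha z^{-\sigma}.
\end{equation}
In every case the sine equals $\sin\pi\sigma$ for $c>0$. For $c<0$ there are three cases.
\begin{enumerate}
\item If $s>0$, the sine vanishes.
\item If $s<-z$, the sine equals $\sin\pi\alpha$ on $(-\infty,s)$, where $z+c<0$, and it vanishes on $(s,0)$.
\item If $-z<s<0$, the sine equals $-\sin\pi\alpha$ on $(s,0)$, where $z+c>0$, and it vanishes on $(-\infty,s)$.
\end{enumerate}
Multiplying \eqref{eq:contour} by $|x|^\alpha/\pi$ gives \eqref{eq:sweep}, with $H_x=0$ for $x>0$. For $x<0$ it gives
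\[
H_x(z)=\frac{\sin\pi\alpha}{\pi}\int_I\frac{|1+vx|^\alpha\,v^{-\sigma}}{|v-z|}\,dv,
\]
where $I$ is the one of the intervals $(0,1/|x|)$ and $(1/|x|,\infty)$ that does not contain $z$. For $v\in I$ the function $z\mapsto1/|v-z|$ is smooth and convex on the other interval. We may differentiate under the integral there, so $H_x$ is smooth and convex as well. \qed

\begin{thebibliography}{99}

\bibitem{as} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}, National Bureau of Standards, 1964.

\bibitem{ahn} A. Alkhaled, J. Haskovec, and K. Nik, \emph{Optimal transportation networks with non-Newtonian flows}, arXiv:2612.24244.

\bibitem{banavar} J. R. Banavar, F. Colaiori, A. Flammini, A. Maritan, and A. Rinaldo, \emph{Topology of the fittest transportation network}, Phys. Rev. Lett., 84 (2000), pp. 4745--4748.

\bibitem{bck} M. Biskup, L. Chayes, and R. Koteck\'y, \emph{On the formation/dissolution of equilibrium droplets}, Europhys. Lett., 60 (2002), pp. 21--27.

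\bibitem{bgr} R. M. Blumenthal, R. K. Getoor, and D. B. Ray, \emph{On the distribution of first hits for the symmetric stable processes}, Trans. Amer. Math. Soc., 99 (1961), pp. 540--554.

\bibitem{bohn} S. Bohn and M. O. Magnasco, \emph{Structure, scaling, and phase transition in the optimal transport network}, Phys. Rev. Lett., 98 (2007), 088702.

\bibitem{cr} S.-S. Chang and M. Roper, \emph{Minimal transport networks with general boundary conditions}, arXiv:1709.00694.

\bibitem{dmp} X. Dubois de La Sabloni\`ere, B. Mauroy, and Y. Privat, \emph{Shape minimization of the dissipated energy in dyadic trees}, arXiv:1010.2892.

\bibitem{durand} M. Durand, \emph{Structure of optimal transport networks subject to a global constraint}, Phys. Rev. Lett., 98 (2007), 088701.

\bibitem{hacking} W. J. Hacking, E. VanBavel, and J. A. E. Spaan, \emph{Shear stress is not sufficient to control growth of vascular networks: a model study}, Am. J. Physiol., 270 (1996), pp. H364--H375.

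\bibitem{kaiser} F. Kaiser, H. Ronellenfitsch, and D. Witthaut, \emph{Discontinuous transition to loop formation in optimal supply networks}, Nat. Commun., 11 (2020), 5796.

\bibitem{murray} C. D. Murray, \emph{The physiological principle of minimum work: I. The vascular system and the cost of blood volume}, Proc. Natl. Acad. Sci. USA, 12 (1926), pp. 207--214.

\bibitem{param} A. Parameswaran, P. Ebrahimzadeh, A. Benigni, D. Witthaut, and I. Ba\v{c}i\'c, \emph{Symmetry breaking in minimum dissipation networks}, arXiv:2505.24818.

\bibitem{pries} A. R. Pries, M. H\"opfner, F. le Noble, M. W. Dewhirst, and T. W. Secomb, \emph{The shunt problem: control of functional shunting in normal and tumour vasculature}, Nat. Rev. Cancer, 10 (2010), pp. 587--593.

\bibitem{riesz} M. Riesz, \emph{Int\'egrales de Riemann--Liouville et potentiels}, Acta Sci. Math. (Szeged), 9 (1938), pp. 1--42.

\bibitem{xiaxu} Q. Xia and S. Xu, \emph{Ramified optimal transportation with payoff on the boundary}, arXiv:2009.07812.

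\end{thebibliography}

\end{document}
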